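# Orthonormal Generators of Minimal Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the support of a function on $\mathbb R^d$ can be when its integer translates are orthonormal and have approximation order $L$. For all $d$ and $L$, the least Lebesgue measure of the support is exactly $N=\binom{L+d-1}{d}$, the same as without orthogonality. As $L\to\infty$, this improves on all tensor products by a factor $d!$, and on tensor-product Daubechies functions by a factor $2^d d!$. Our minimizer has a scattered support and no explicit error constant, so we give two further constructions. The first, for all $d$ and $L$, is a continuous, symmetric, interpolating piecewise polynomial supported in $\|x\|_1\le L+d$, with $L_2$-error at most $3(h/2)^L|f|_L$. It shows that the least volume of the convex hull of the support has a $d$th root of order $1+L/d$. The second, for fixed $d$ and large $L$, is infinitely differentiable and supported in $\|x\|_1\le4L$. Its support has measure $(1+O(1/L))N$, and its error constant is at most $2^{-L+o(L)}$. The support and error bounds of these two constructions are also achieved by scaling functions of orthonormal wavelet bases, with a suitably large integer dilation.

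## 1. INTRODUCTION

When the integer translates of a function $\varphi$ are orthonormal, the least-squares approximation of a signal $f\in L_2(\mathbb R^d)$ at step $h$ is

$$P_hf(x)=h^{-d}\sum_{k\in\mathbb Z^d}\Big\langle f,\varphi\Big(\frac{\cdot}{h}-k\Big)\Big\rangle\,\varphi\Big(\frac xh-k\Big).\tag{1}$$

One function serves for both analysis and synthesis, and no linear system has to be solved. The accuracy of (1) is governed by the approximation order $L$ of $\varphi$ [17]. Its cost is governed by the support of $\varphi$, whose measure bounds the average number of nonzero terms in the sum.

Orthogonality has generally been paid for in support. The B-spline of order $L$ has length $L$, but for $L\ge2$ its orthonormalized version has infinite support. Unser [18] therefore introduced *quasi-orthogonal* functions, which satisfy the orthogonality relation up to order $2L$ at zero frequency. The splines of this kind that he constructed have length $3L-2$. The Daubechies functions [6] are exactly orthonormal and have length $2L-1$.

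In one variable the limit is understood. No generator of order $L$ is shorter than $L$ (see [3], and [9] for several generators). The $M$-band Daubechies functions [11] have length $(ML-1)/(M-1)$, which tends to $L$, and their limit is studied in [2]. These constructions rest on the Fejér–Riesz factorization, which fails in several variables. There, tensor products have support measure at least $L^d$, and we know of no earlier orthonormal construction that goes below this value. Interpolatory masks with smaller supports were found by Han and Jia [10], but they are not orthonormal.

Our aim is to find the true cost of orthogonality in every dimension. We show that the least support measure of an orthonormal generator of order $L$ is

$$N=\binom{L+d-1}{d},\tag{2}$$

the dimension of the space $\Pi_{L-1}$ of polynomials of total degree less than $L$. No generator of order $L$ does better, orthogonal or not. Table 1 compares (2) with the classical values.

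**TABLE 1.** Support measure of generators of order $L$

| $d$ | $L$ | Minimum $N$ | Best tensor product, $L^d$ | Daubechies, $(2L-1)^d$ | Splines of [18], $(3L-2)^d$ |
|---|---|---|---|---|---|
| 2 | 4 | 10 | 16 | 49 | 100 |
| 3 | 4 | 20 | 64 | 343 | 1000 |
| 3 | 8 | 120 | 512 | 3375 | 10648 |

A small measure does not by itself control the diameter of the support or the size of the error. We therefore also construct orthonormal generators that are supported in a cross-polytope of radius $O(L+d)$ and have, to exponential order in $L$, the error constant of the Daubechies functions. For fixed $d$ and $L\to\infty$, they can be chosen to reach (2) asymptotically. Quasi-orthogonality is the intermediate step: we build quasi-orthogonal functions whose defect is a sum of squares, and then remove the defect on a set of arbitrarily small measure.

The paper proceeds as follows. Section 2 fixes the notation and gives the lower bound. Section 3 describes the passage from quasi-orthogonality to orthogonality. Section 4 proves that (2) is attained. Section 5 contains the constructions with error bounds, and Section 6 turns them into wavelet bases. Section 7 discusses what remains open.

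## 2. PRELIMINARIES: ORDER, ERROR, AND SUPPORT

### 2.1. Generators

A *generator* is a real, compactly supported function $\varphi\in L_2(\mathbb R^d)$. It is *orthonormal* if its integer translates are orthonormal. It is *symmetric* if $\varphi(\sigma x)=\varphi(x)$ for every change of signs $\sigma\in\{\pm1\}^d$. It has *order $L$* if $\hat\varphi(0)\ne0$ and $\hat\varphi$ vanishes to order at least $L$ on $2\pi\mathbb Z^d\setminus\{0\}$, where $\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega\cdot x}dx$. We write $|E|$ for Lebesgue measure, $\|\omega\|$ for the Euclidean norm, and

$$\Diamond_R=\{x:\|x\|_1\le R\}.$$

We work with the Zak transform

$$Z_\varphi(x,\omega)=\sum_{k\in\mathbb Z^d}\varphi(x-k)e^{ik\cdot\omega}.$$

A generator can be specified by prescribing $Z_\varphi$ for $x$ in a fundamental domain $C$ of $\mathbb Z^d$. The function $e^{-i\omega\cdot x}Z_\varphi(x,\omega)$ is periodic in $x$, with Fourier coefficients $\hat\varphi(\omega+2\pi k)$. Hence

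$$a_\varphi(\omega):=\int_C|Z_\varphi|^2dx=\sum_k|\hat\varphi(\omega+2\pi k)|^2,\tag{3}$$

$$e_\varphi(\omega)^2:=\int_C|Z_\varphi-e^{i\omega\cdot x}|^2dx=|1-\hat\varphi(\omega)|^2+\sum_{k\ne0}|\hat\varphi(\omega+2\pi k)|^2.\tag{4}$$

The generator is orthonormal if and only if $a_\varphi\equiv1$. It has order $L$ if and only if $\hat\varphi(0)\neq0$ and $a_\varphi-|\hat\varphi|^2=O(\|\omega\|^{2L})$. In particular, $e_\varphi=O(\|\omega\|^L)$ implies order $L$.

A generator of order $L$ is *quasi-orthogonal* in the sense of [18] when $a_\varphi=1+O(\|\omega\|^{2L})$. If $d=1$ and $\operatorname{supp}\varphi\subset[0,L]$, then $a_\varphi$ is a polynomial of degree less than $L$ in $\sin^2(\omega/2)$. At this minimal length, quasi-orthogonality therefore already forces $a_\varphi\equiv1$. This observation is what suggests that orthogonality may cost nothing.

### 2.2. Approximation Error

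Let $|f|_L^2=(2\pi)^{-d}\int\|\omega\|^{2L}|\hat f(\omega)|^2d\omega$. The next estimate is a standard consequence of the fiber description of $P_h$ in [7].

**LEMMA 1.** *Let $\varphi$ be orthonormal, with $1-|\hat\varphi(\omega)|^2\le\Gamma^2\|\omega\|^{2L}$ on $[-\pi,\pi]^d$. Then*

$$\|f-P_hf\|\le(\Gamma^2+\pi^{-2L})^{1/2}h^L|f|_L.$$

*The hypothesis holds whenever $e_\varphi\le\Gamma\|\omega\|^L$ on $[-\pi,\pi]^d$.*

*Proof.* By scaling, take $h=1$. For $\omega\in[-\pi,\pi]^d$, the operator $P_1$ projects the sequence $F_k=\hat f(\omega+2\pi k)$ onto the unit vector $(\hat\varphi(\omega+2\pi k))_k$. The residual has norm at most

$$\Gamma\|\omega\|^L|F_0|+\pi^{-L}\Big(\sum_{k\ne0}\|\omega+2\pi k\|^{2L}|F_k|^2\Big)^{1/2}.$$

Apply the Cauchy–Schwarz inequality and integrate. The last statement follows from (3) and (4). ■

### 2.3. A Lower Bound

The following counting argument is familiar in one variable.

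**PROPOSITION 1.** *If $\varphi$ has order $L$, then at almost every point at least $N$ of its integer translates are nonzero. Hence $|\operatorname{supp}\varphi|\ge N$.*

*Proof.* The order condition gives $\sum_kp(k)\varphi(x-k)=(\varphi*p)(x)$ a.e. for $p\in\Pi_{L-1}$. Since $\hat\varphi(0)\neq0$, the map $p\mapsto\varphi*p$ is a bijection of $\Pi_{L-1}$.

If the claim fails, the set $\{k:\varphi(x-k)\ne0\}$ equals one fixed set $S$ with $\#S<N$, for all $x$ in a set of positive measure. Choose $p\in\Pi_{L-1}\setminus\{0\}$ vanishing on $S$. Then $\varphi*p$ is a nonzero polynomial that vanishes on a set of positive measure, which is impossible. ■

Each factor of a tensor product of order $L$ must have order $L$. Such a product therefore has support measure at least $L^d$.

## 3. FROM QUASI-ORTHOGONALITY TO ORTHOGONALITY

A *filter* is a finite sum $p(\omega)=\sum_kp_ke^{ik\cdot\omega}$ with real coefficients, where $k$ ranges over one coset of $\mathbb Z^d$ in $\frac12\mathbb Z^d$. It has *definite parity* if it is even or odd in each variable. Let $\Sigma_R$ be the set of finite sums $\sum_l|p_l|^2$, where the $p_l$ are filters of definite parity with frequencies in $\Diamond_R$. Throughout the paper,

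$$t_i=\sin^2(\omega_i/2),$$

and $\mathcal P_m$ is the cone of nonnegative combinations of the products $t^\gamma(1-t)^\zeta$ with $|\gamma|+|\zeta|\le m$. We use three elementary facts.

(a) $\Sigma_R$ is a closed convex cone in a finite-dimensional space. Its elements come from positive semidefinite Gram matrices, whose traces are bounded by the mean value of the sum. The number of squares needed is bounded in terms of $R$ and $d$.

(b) If $p$ is any filter with frequencies in $\Diamond_R$, the mean of $|p(\sigma\omega)|^2$ over $\sigma$ lies in $\Sigma_R$. It is the sum of the squared moduli of the parity components of $p$.

(c) $\mathcal P_m\mathcal P_n\subset\mathcal P_{m+n}$ and $\mathcal P_m\subset\Sigma_{m/2}$. Indeed, $t_i$ and $1-t_i$ are the squared moduli of $(e^{i\omega_i/2}\mp e^{-i\omega_i/2})/2$.

Sums of squares play a similar role for tight wavelet frames [5, 13], where the squares supply additional generators. Here all the squares are absorbed into the one generator. The use of auxiliary functions supported in a single cell is reminiscent of [8].

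**PROPOSITION 2.** *Let $\varphi$ be symmetric, with $1-a_\varphi\in\Sigma_R$, and let $0<\eta<1/4$. There is a symmetric function $\psi$ such that $\phi=\varphi+\psi$ is orthonormal and*

$$e_\phi\le e_\varphi+(1-a_\varphi)^{1/2}.$$

*The function $\psi$ vanishes on $\mathbb Z^d$ and is supported within distance $\eta$ of the finite set $\frac12\mathbb Z^d\cap\Diamond_R$. It can be chosen either $C^\infty$, or continuous and piecewise polynomial.*

*Proof.* Write $1-a_\varphi=\sum_l|p_l|^2$. Choose real orthonormal functions $h_l$ of the required regularity, supported in $0<\|x\|<\eta$. We require that $h_l$ have the parity of $p_l$ and be orthogonal to $\varphi(\cdot-k)$ for all $k\in\frac12\mathbb Z^d$. These are finitely many linear conditions in infinite-dimensional spaces. Set

$$\psi(x)=\sum_l\sum_kp_{l,k}\,h_l(x+k).$$

The matching of parities makes $\psi$ symmetric. The functions $h_l(\cdot+k)$, $k\in\frac12\mathbb Z^d$, are orthonormal, and they are orthogonal to all integer translates of $\varphi$. Thus $a_\psi=\sum_l|p_l|^2$ and $a_\phi=a_\varphi+a_\psi=1$. The estimate is the triangle inequality in (4). ■

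The hypothesis of Proposition 2 survives a suitable mollification.

**PROPOSITION 3.** *Let $\varphi$ be symmetric and supported in $\Diamond_R$, with $1-a_\varphi\in\Sigma_R$. For $L\geq1$ and $0<\eta<1/4$, there is a symmetric orthonormal $\phi\in C^\infty$ with*

$$e_\phi\le2e_\varphi+(1-a_\varphi)^{1/2}+3(\eta\|\omega\|)^L.$$

*It is supported within distance $\eta$ of $\operatorname{supp}\varphi\cup(\frac12\mathbb Z^d\cap\Diamond_{R+d})$. In particular, $|\operatorname{supp}\phi|\le|\operatorname{supp}\varphi|+o(1)$ as $\eta\to0$.*

*Proof.* Let $\chi\ge0$ be smooth and symmetric, with integral one and support in $\|x\|\le\eta/(2L)$. Put $B=\hat\chi^2$ and define $\rho$ by $\hat\rho=1-(1-B)^L$. Then $\rho$ is smooth, symmetric, and supported in $\|x\|\le\eta$. Since

$$1-B(\omega)=\tfrac12\iint|e^{-i\omega\cdot y}-e^{-i\omega\cdot y'}|^2\chi(y)\chi(y')\,dy\,dy',\tag{5}$$

we have $0\le\hat\rho\le1$ and $1-\hat\rho\le(\eta\|\omega\|)^{2L}$. Moreover,

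$$1-\hat\rho^2=(1-B)^L\Big(1+B\sum_{j<L}(1-B)^j\Big).$$

By (5), this is a positive mixture of functions $|\hat\mu|^2$, where each $\mu$ is a real measure supported in $\|x\|\le\eta$.

By (3), $a_\varphi-a_{\rho*\varphi}$ is the same mixture of the functions $a_{\mu*\varphi}$. Taking $C=[-\frac12,\frac12]^d$ in (3) shows that each of these is an integral of squared moduli of filters with frequencies in $\Diamond_{R+d}$. The difference $a_\varphi-a_{\rho*\varphi}$ is even in each variable. Facts (a) and (b) therefore give $1-a_{\rho*\varphi}\in\Sigma_{R+d}$.

Finally, (3) and (4) yield

$$e_{\rho*\varphi}\le e_\varphi+(1-\hat\rho),\qquad 1-a_{\rho*\varphi}\le1-a_\varphi+2(1-\hat\rho)+e_\varphi^2.$$

Apply Proposition 2 to $\rho*\varphi$. ■

## 4. GENERATORS OF MINIMAL SUPPORT

**THEOREM 1.** *For all $d,L\ge1$ there is a symmetric orthonormal generator of order $L$ with $|\operatorname{supp}\phi|=N$. Its support is a finite union of boxes, on each of which $\phi$ is a polynomial of degree less than $L$. At almost every point, exactly $N$ of its translates are nonzero.*

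*For every $\varepsilon>0$ there is also a symmetric orthonormal $C^\infty$ generator of order $L$ whose support has measure less than $N+\varepsilon$.*

The idea is to use Lagrange interpolation on one set of $N$ nodes, and to choose a fundamental domain on which the Lagrange polynomials are orthogonal. This amounts to a Gaussian cubature formula. We borrow the nodes from Berens, Schmid, and Xu [1], and take them to be integer points.

Let $m=L+d-1$, and let $s=(s_1,\dots,s_d)$ be the map given by the elementary symmetric polynomials in $d$ variables. Define

$$S=\{s(j_1,\dots,j_d):1\le j_1<\dots<j_d\le m,\ j_i\in\mathbb Z\}\subset\mathbb Z^d.$$

This set has $\binom md=N$ points.

**LEMMA 2.** *A polynomial of total degree at most $2L-2$ that is nonnegative on $\mathbb R^d$ and vanishes on $S$ is zero.*

*Proof.* Let $P$ be such a polynomial, and put

$$G(u)=P(s(u))\prod_{i<j}(u_i-u_j)^2.$$

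Then $G\ge0$, and $G$ has degree at most $2m-2$ in each variable. It vanishes on the whole grid $\{1,\dots,m\}^d$. A nonnegative univariate polynomial of degree at most $2m-2$ with $m$ distinct real zeros is zero. Applying this to one variable at a time gives $G=0$. The $s_i$ are algebraically independent, so $P=0$. ■

Applied to $P=p^2$, the lemma shows that $S$ is unisolvent for $\Pi_{L-1}$. Let $\ell_k$, $k\in S$, be its Lagrange polynomials.

*Proof of Theorem 1.* For $L=1$, the indicator of $[-\frac12,\frac12]^d$ proves the first assertion. Let $L\ge2$, and let $\Psi(y)$ be the vector of all monomials of degrees $1,\dots,2L-2$. The point

$$z=\frac1N\sum_{k\in S}\Psi(k)$$

lies in the interior of the convex hull of $\Psi(\mathbb R^d)$. Otherwise a supporting hyperplane would give a polynomial excluded by Lemma 2.

Hence $z$ is interior to the convex hull of finitely many points $\Psi(y_1),\dots,\Psi(y_J)$. On a small closed ball $U$ centered at $z$, we can therefore choose an affine map $\zeta\mapsto\theta(\zeta)$ into the probability simplex such that $\sum_j\theta_j(\zeta)\Psi(y_j)=\zeta$.

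Let $R$ be a positive integer. Cut $[0,\frac12)^d$ into $J$ parallel slabs of relative volumes $\theta_j(\zeta)$, and translate the $j$th slab by the integer vector $\lfloor Ry_j\rfloor$. Call the union $A(\zeta)$, and let $F_R(\zeta)$ be the mean of $\Psi(x/R)$ over $x\in A(\zeta)$.

The map $F_R$ is continuous, and $F_R(\zeta)\to\zeta$ uniformly on $U$ as $R\to\infty$. For large $R$, the map $\zeta\mapsto z+\zeta-F_R(\zeta)$ sends $U$ into itself. Brouwer's theorem gives a point with $F_R(\zeta)=z$. For the corresponding set $A=A(\zeta)$, the mean of $P(x/R)$ over $A$ equals the mean of $P$ over $S$ whenever $\deg P\le2L-2$. In particular,

$$\frac1{|A|}\int_A\ell_k(x/R)\,\ell_l(x/R)\,dx=\frac{\delta_{kl}}N,\qquad k,l\in S.\tag{6}$$

The set $A$ is congruent to $[0,\frac12)^d$ modulo $\mathbb Z^d$. Up to null sets, its $2^d$ reflections $\sigma A$ therefore form a fundamental domain. Define

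$$\phi\big(\sigma(x-Rk)\big)=\ell_k(x/R),\qquad x\in A,\ k\in S,\ \sigma\in\{\pm1\}^d,$$

and let $\phi=0$ elsewhere. Then $\phi$ is symmetric, and

$$Z_\phi(\sigma x,\sigma\omega)=\sum_{k\in S}\ell_k(x/R)\,e^{iRk\cdot\omega},\qquad x\in A.$$

By (6), $a_\phi=2^d|A|=1$. Lagrange interpolation reproduces $\Pi_{L-1}$, so the last sum equals $e^{i\omega\cdot x}+O(\|\omega\|^L)$. Thus $\phi$ has order $L$. At almost every point at most $N$ translates are nonzero, and Proposition 1 gives equality.

For every $L$, the second assertion now follows from Proposition 3. ■

## 5. SHORT GENERATORS WITH ERROR BOUNDS

The proof of Theorem 1 gives no useful bound on $R$. We now turn to explicit constructions. In this section $C=[0,1]^d$ and $c=(\frac12,\dots,\frac12)$, and we write $x=c+y$ for $x\in C$.

### 5.1. The Everett Kernels

In one variable, put $b_0(\omega)=(e^{i\omega}+1)/2$ and $b_1(\omega)=(e^{i\omega}-1)/2$. Then $|b_0|^2=1-t$ and $|b_1|^2=t$. The classical hypergeometric series for $\cos(\omega y)/\cos(\omega/2)$ and $\sin(\omega y)/\sin(\omega/2)$ [15, Sect. 15.4] give

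$$e^{i\omega x}=\sum_{\epsilon\in\{0,1\}}b_\epsilon(\omega)\sum_{j\ge0}u_{\epsilon,j}(y)\,t^j,\qquad|\omega|<\pi,\tag{7}$$

where

$$u_{0,j}(y)=\frac{(\frac12+y)_j(\frac12-y)_j}{(\frac12)_j\,j!},\qquad u_{1,j}(y)=2y\,\frac{(\frac12+y)_j(\frac12-y)_j}{(\frac32)_j\,j!}.$$

For $|y|\le\frac12$, every $u_{0,j}$ is even and nonnegative, while every $u_{1,j}$ is odd and nonnegative for $y\ge0$.

In $d$ variables, let $b_\epsilon$ and $u_{\epsilon,\beta}$ denote the tensor products, with $\epsilon\in\{0,1\}^d$ and $\beta\in\mathbb N_0^d$. We truncate the product of the series (7) by total degree, and define $K_n$ by

$$Z_{K_n}(x,\omega)=\sum_\epsilon b_\epsilon(\omega)\sum_{|\beta|<n}u_{\epsilon,\beta}(y)\,t^\beta,\qquad x\in C.\tag{8}$$

This is the Bessel–Everett central interpolation formula; compare the masks in [10]. The kernel $K_n$ is symmetric and piecewise polynomial. The frequencies of $b_\epsilon t^\beta$ satisfy $-\beta_i\le k_i\le\beta_i+1$. Hence

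$$\operatorname{supp}K_n\subset\Diamond_{n-1+d},\qquad|\operatorname{supp}K_n|\le2^d\binom{n-1+d}{d}.\tag{9}$$

On the faces $x_i=0$ and $x_i=1$, formula (8) reduces to the $(d-1)$-variable formula, multiplied by $1$ and by $e^{i\omega_i}$ respectively. It follows that $K_n$ is continuous and that $K_n(k)=\delta_{k0}$.

In one variable, the stability of central interpolation is classical [16]. What we need is an averaged version in all dimensions, with a sum-of-squares certificate. Let $\operatorname{Av}$ denote the mean over the $2^d$ points $c+\sigma y$, and put

$$w_n(x,\omega)=1-\operatorname{Av}|Z_{K_n}|^2,\qquad H_n=\sum_{|\gamma|=n}t^\gamma.$$

**PROPOSITION 4.** *For every $x\in C$, both $w_n$ and $H_n-w_n$ belong to $\mathcal P_{2n-1+d}$. For $\omega\in[-\pi,\pi]^d$, we also have*

$$\operatorname{Av}|Z_{K_n}-e^{i\omega\cdot x}|^2\le\min(H_n,H_{2n}),\tag{10}$$

$$\operatorname{Av}\big(Z_{K_n}e^{-i\omega\cdot x}\big)\ge\prod_i4y_i^2.\tag{11}$$

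Thus $K_n$ has order $2n$, and it is quasi-orthogonal of order $n$.

*Proof.* By continuity we may assume that all $t_i<1$. In one variable, define $g_{\epsilon,j}\ge0$ by

$$\Big(\sum_j|u_{\epsilon,j}|t^j\Big)^2=\sum_jg_{\epsilon,j}t^j.$$

The identity $\cos^2\omega y+\sin^2\omega y=1$ becomes $\sum_j\big((1-t)g_{0,j}+tg_{1,j}\big)t^j=1$. Comparing coefficients gives $g_{0,0}=1$ and $g_{0,j+1}=g_{0,j}-g_{1,j}$. So $0\le g_{\epsilon,j}\le1$, and

$$\big((1-t)g_{0,j}+tg_{1,j}\big)t^j=g_{0,j}t^j-g_{0,j+1}t^{j+1}.$$

These numbers are the probabilities of a random nonnegative integer $X$, with $\Pr(X\ge j)=g_{0,j}t^j$.

In $d$ variables, take independent $X_1,\dots,X_d$, one for each coordinate, and let $g_{\epsilon,\gamma}$ be the products of the univariate coefficients. Put

$$T_J=\Pr(X_1+\dots+X_d\ge J)=\sum_{|\gamma|\ge J}\sum_\epsilon g_{\epsilon,\gamma}|b_\epsilon|^2t^\gamma.$$

Split this event according to the first index $i$ at which the partial sum reaches $J$, and according to the values of $X_1,\dots,X_{i-1}$. We obtain the finite sum

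$$T_J=\sum_{|\gamma|=J}\Pr(X_i\ge\gamma_i)\prod_{l<i}\Pr(X_l=\gamma_l),$$

where $i$ is the last index with $\gamma_i>0$. Insert $|b_0(\omega_l)|^2+|b_1(\omega_l)|^2=1$ for $l\ge i$. This gives

$$T_J=\sum_{|\gamma|=J}\sum_\epsilon\vartheta_{\epsilon,\gamma}|b_\epsilon|^2t^\gamma,\qquad0\le\vartheta_{\epsilon,\gamma}\le1.$$

Since $\sum_\epsilon|b_\epsilon|^2=1$, both $T_J$ and $H_J-T_J$ lie in $\mathcal P_{J+d}$.

Terms of (8) with different $\epsilon$ have different parities in $y$, so they are orthogonal under $\operatorname{Av}$. For fixed $\epsilon$, all the $u_{\epsilon,\beta}(y)$ have the same sign. Therefore

$$\operatorname{Av}|Z_{K_n}|^2=\sum_\epsilon|b_\epsilon|^2\Big(\sum_{|\beta|<n}|u_{\epsilon,\beta}|t^\beta\Big)^2=\sum_{\epsilon,\gamma}\tilde g_{\epsilon,\gamma}|b_\epsilon|^2t^\gamma.$$

Here $0\le\tilde g_{\epsilon,\gamma}\le g_{\epsilon,\gamma}$, with $\tilde g=g$ for $|\gamma|<n$ and $\tilde g=0$ for $|\gamma|>2n-2$. With sums over all $\epsilon$ and over $n\le|\gamma|\le2n-2$, it follows that

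$$w_n=T_{2n-1}+\sum(g-\tilde g)_{\epsilon,\gamma}|b_\epsilon|^2t^\gamma,\qquad T_n-w_n=\sum\tilde g_{\epsilon,\gamma}|b_\epsilon|^2t^\gamma.$$

This proves the first assertion.

For the same reasons, the left side of (10) equals

$$\sum_\epsilon|b_\epsilon|^2\Big(\sum_{|\beta|\ge n}|u_{\epsilon,\beta}|t^\beta\Big)^2\le T_{2n}\le\min(H_n,H_{2n}).$$

The left side of (11) is a sum of nonnegative terms. Those with $\beta=0$ in both factors contribute $\prod_i(1-t_i+4y_i^2t_i)\ge\prod_i4y_i^2$. ■

### 5.2. Generators in a Cross-Polytope

**THEOREM 2.** *For all $d,L\ge1$ there is an orthonormal generator $\phi$ of order $L$ that is symmetric, continuous, piecewise polynomial, and interpolating, $\phi(k)=\delta_{k0}$. It satisfies*

$$\operatorname{supp}\phi\subset\Diamond_{L+d},\qquad|\operatorname{supp}\phi|\le2^dN+1,\qquad\|f-P_hf\|\le3\,(h/2)^L|f|_L.$$

*Proof.* By Proposition 4,

$$1-a_{K_L}=\int_Cw_L\,dx\in\mathcal P_{2L-1+d}\subset\Sigma_{L+(d-1)/2}.$$

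Both $1-a_{K_L}$ and $e_{K_L}^2$ are at most $H_L$ on $[-\pi,\pi]^d$, and $H_L\le(\sum_it_i)^L\le(\|\omega\|/2)^{2L}$. Proposition 2 gives an orthonormal $\phi$ with $e_\phi\le2(\|\omega\|/2)^L$ there. For small $\eta$, the support bounds follow from (9). Lemma 1 gives the error bound. ■

The constant in this error bound does not depend on the dimension. For comparison, the asymptotic error constant of the Daubechies function of order $L$ also has an $L$th root tending to $1/2$ [4].

Let $V(d,L)$ be the infimum of the volume of the convex hull of the support, over all orthonormal generators of order $L$. We have $N\ge((L+d-1)/d)^d$ and $|\Diamond_R|=(2R)^d/d!\le(2eR/d)^d$. Proposition 1 and Theorem 2 therefore give

$$\tfrac12\Big(1+\frac Ld\Big)\le V(d,L)^{1/d}\le2e\Big(1+\frac Ld\Big)\qquad\text{for all }d,L.\tag{12}$$

For tensor products, the corresponding $d$th root is at least $L$.

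Among symmetric generators, the cross-polytope is the right shape, and the radius in Theorem 2 is asymptotically within a factor $\pi/2$ of the best possible.

**PROPOSITION 5.** *The convex hull of the support of a symmetric orthonormal generator of order $L$ contains $\Diamond_R$, with $R=\frac2\pi L-O(L^{1/3})$. The implied constant is absolute.*

*Proof.* We may assume $\hat\phi(0)=1$. Let $R_1=\max\{x_1:x\in\operatorname{supp}\phi\}$ and $g(z)=\hat\phi(z,0,\dots,0)$. The function $g$ has exponential type at most $R_1$. On the real axis it is real and bounded by one. Since $1-g^2=O(z^{2L})$, the function $F=1-g$ has a zero of order at least $2L$ at the origin. Also $2g(\pi)^2\le1$ by (3), so $F(\pi)>1/4$.

Fix $v>0$ and put $b=\pi\cosh v$. Let $\zeta=\sqrt{b^2-z^2}$ on the plane slit along the real rays $|z|\ge b$, with $\operatorname{Re}\zeta>0$. Then $\operatorname{Re}\zeta\ge|\operatorname{Im}z|$, and $|b+\zeta|=|z|$ on the slits. The function

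$$F(z)\Big(\frac{b+\zeta}z\Big)^{2L}e^{-R_1\zeta}$$

is therefore holomorphic and bounded, with boundary values of modulus at most $2$. The maximum principle at $z=\pi$ gives $\pi R_1\sinh v\ge2Lv-\log8$. Take $v=L^{-1/3}$.

By symmetry, the convex hull contains $(\pm R_1,0,\dots,0)$. The same argument applies to each coordinate. ■

### 5.3. Asymptotically Minimal Support

By Proposition 5, a symmetric orthonormal generator with *convex* support has support measure at least $((4/\pi)^d-o(1))N$, for fixed $d$ and $L\to\infty$. Without convexity, the bound $N$ can be approached while keeping both locality and accuracy.

**THEOREM 3.** *For every $d$ there are constants $L_d$ and $C_d$ with the following property. For each $L\ge L_d$ there is a symmetric orthonormal $C^\infty$ generator of order $L$ such that*

$$\operatorname{supp}\phi\subset\Diamond_{4L},\qquad|\operatorname{supp}\phi|\le\Big(1+\frac{C_d}L\Big)N,$$

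$$\|f-P_hf\|\le e^{C_d\log^2L}\,(h/2)^L|f|_L.$$

We describe the construction here and give the estimates in the Appendix. Let $L=2n$ be even. The kernel $K_n$ has the right order and nearly minimal support, but it is quasi-orthogonal only of order $n$. We repair this on a very small part of each cell.

Let $A\subset C$ be the cube centered at $c$ with volume $\delta=(10L)^{-d}$, and put

$$W=\frac1\delta\int_{C\setminus A}w_n\,dx,\qquad q=\lambda\Big(1+\frac W2\Big).$$

Here $\lambda\ge0$ is a lowpass polynomial in $t$, defined in the Appendix. Define $\varphi$ by

$$Z_\varphi(x,\omega)=\begin{cases}Z_{K_n}(x,\omega),&x\in C\setminus A,\\ q(\omega)\,Z_{K_L}(x,\omega),&x\in A.\end{cases}\tag{13}$$

Then $\varphi$ is symmetric, and

$$1-a_\varphi=\delta\,(1+W-q^2)+q^2\int_Aw_L\,dx.\tag{14}$$

The factor $1+W/2$ makes (14) vanish to order $2L$ at the origin. The factor $\lambda$ makes it a sum of squares. Proposition 3 then gives the generator of Theorem 3.

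## 6. WAVELET BASES

The constructions of Section 5 use only averages over $x$ of pointwise identities. They can therefore be carried out on a fine grid, where they produce refinement masks.

**THEOREM 4.** *Let $d$ and $L$ be as in Theorem 2 or as in Theorem 3. For a suitable integer $M$, depending on $d$ and $L$, there is an orthonormal wavelet basis of $L_2(\mathbb R^d)$ with dilation $M$, generated by $M^d-1$ compactly supported wavelets with $L$ vanishing moments. Its scaling function has order $L$ and satisfies the two support bounds and the error bound of that theorem.*

We make no claim about the smoothness of this scaling function, or about minimality of the supports of the wavelets.

*Proof.* Let $M$ be a large even integer and let $G=M^{-1}(\mathbb Z^d+c)$. This grid is invariant under changes of sign and under translations by $\frac12\mathbb Z^d$. In the case of Theorem 3, choose $M$ so that $A$ is a union of the cells of side $1/M$ centered at points of $G$.

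Replace every integral over $x$ by $M^{-d}$ times the sum over the grid points. Start from $K_L$ in the case of Theorem 2, and from (13) in the case of Theorem 3. The estimates of Section 5 and of the Appendix for these functions are unchanged, because Proposition 4 holds for each $x$.

In Proposition 2, the number of functions $h_l$ and the number of linear conditions are bounded independently of $M$. For fixed $\eta$ and large $M$, the $h_l$ can thus be chosen on the grid. We obtain a finitely supported function $\phi$ on $G$ with $a_\phi=1$ and $e_\phi\le\Gamma\|\omega\|^L$ on $[-\pi,\pi]^d$. Here $\Gamma=2\cdot2^{-L}$ in the first case, and $\Gamma=e^{O(\log^2L)}2^{-L}$ in the second.

Define the mask

$$m(\omega)=M^{-d}\sum_{j\in\mathbb Z^d}\phi\big((j+c)/M\big)e^{-ij\cdot\omega}.$$

Up to phases, the numbers $m((\omega+2\pi k)/M)$, $k\in\{0,\dots,M-1\}^d$, are the discrete Fourier coefficients of $e^{-i\omega\cdot x}Z_\phi$. Hence $m(0)=1$, and

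$$\sum_k\Big|m\Big(\frac{\omega+2\pi k}M\Big)\Big|^2=1,\qquad1-|m(\omega/M)|^2\le e_\phi(\omega)^2.\tag{15}$$

We next check that $m(\omega/M)\ne0$ on $[-\pi,\pi]^d$. The grid mean of $\prod_i4y_i^2$ is at least $4^{-d}$. By (11), and since $q\ge0$ and $\delta\le10^{-d}$, the zeroth coefficient before completion is at least $4^{-d}-10^{-d}$. By the Cauchy–Schwarz inequality, the added function $\psi$ changes it by at most the square root of the fraction of grid points within distance $\eta$ of $\frac12\mathbb Z^d$. This is arbitrarily small when $\eta$ is small and $M$ is large.

Cohen's criterion [6, Sect. 6.3; 14] states that a mask with $m(0)=1$, satisfying the first identity in (15) and having no zero in $[-\pi/M,\pi/M]^d$, defines an orthonormal scaling function by

$$\hat\Phi(\omega)=\prod_{j\ge1}m(M^{-j}\omega).$$

By (15), on $[-\pi,\pi]^d$,

$$1-|\hat\Phi(\omega)|^2\le\sum_{j\ge0}\Gamma^2\|M^{-j}\omega\|^{2L}\le\tfrac43\Gamma^2\|\omega\|^{2L}.$$

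So $\Phi$ has order $L$, and Lemma 1 gives the error bound. The support of $\Phi$ lies within distance $O(1/M)$ of that of $\phi$. The latter lies in the fixed union of boxes and $\eta$-balls given by the construction. The support bounds follow for small $\eta$ and large $M$.

It remains to extend the unit polyphase vector

$$v(\omega)=M^{-d/2}\big(Z_\phi(x,\omega)\big)_{x\in G\cap C}$$

to a unitary matrix of trigonometric polynomials. Its coefficient vectors span a space whose dimension is bounded independently of $M$. For large $M$ there is therefore a constant real unit vector $v_0$ orthogonal to every $v(\omega)$. The Householder matrix $I-(v-v_0)(v-v_0)^*$ is unitary and maps $v_0$ to $v$. Applied to an orthonormal basis of $v_0^\perp$, it gives $M^d-1$ finite wavelet masks.

The resulting wavelets are orthogonal to the translates of $\Phi$, which reproduce $\Pi_{L-1}$. They therefore have $L$ vanishing moments. ■

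## 7. CONCLUSION

Quasi-orthogonality was proposed as a short substitute for orthogonality within a given space. If the space may be chosen as well, exact orthogonality adds nothing to the least support measure required for order $L$, in any dimension. For fixed $d$ and large $L$, this remains true asymptotically when we also require smoothness, a diameter $O(L)$, and the exponential error rate of the Daubechies functions. Several questions remain.

- For symmetric generators and fixed $d$, the least volume of the convex hull of the support lies asymptotically between $(4/\pi)^dN$ and $2^dN$. The exact constant is unknown.
- Theorem 3 controls the average number of terms in (1). On a very small part of each cell the number is larger. Theorem 1 controls the number at almost every point, but has no explicit error constant.
- The auxiliary functions of Proposition 2 have small support and may have large amplitude. We have not bounded the sup norm or the derivatives of the generators.
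- Theorem 4 uses a large dilation. We do not know whether dyadic orthonormal scaling functions can achieve the order of magnitude in (12).

## APPENDIX: PROOF OF THEOREM 3

It suffices to treat large even $L=2n$, since an odd order can be replaced by $L+1$. We keep the notation of Section 5.3, and put

$$\nu=\binom{L+d-1}{d-1},\qquad\kappa=\frac{\nu}{4\delta^2},\qquad r=1+\lceil4\log(\kappa\nu)\rceil,\qquad D=L+rd.$$

Then $r=O(\log L)$, with constants depending only on $d$. For large $L$ we have $r-1\le2L$, and so

$$\Big(1+\frac{r-1}{2L}\Big)^L\ge e^{(r-1)/4}\ge\kappa\nu.\tag{A-1}$$

*The lowpass factor.* We use a total-degree version of Herrmann's maximally flat filter [12]:

$$\lambda_J=\prod_i(1-t_i)^r\sum_{|\gamma|<J}c_\gamma t^\gamma,\qquad c_\gamma=\prod_i\binom{r-1+\gamma_i}{\gamma_i},\qquad\lambda=\lambda_L.$$

Take $d$ coins, where coin $i$ shows heads with probability $t_i$. Toss each in turn until it has shown $r$ tails. Then $\lambda_J$ is the probability of fewer than $J$ heads in all.

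Stopping at the $J$th head expresses $1-\lambda_J$ as a sum of $\binom{J+rd-1}{J}$ products $t^\gamma(1-t)^\zeta$, with $|\gamma|=J$ and $|\zeta|<rd$. Hence $\lambda_J$ and $1-\lambda_J$ lie in $\mathcal P_{J+rd}$. With $\tau=\max_it_i$, we also get

$$0\le1-\lambda\le(L+1)^{rd}\tau^L.\tag{A-2}$$

If $\alpha\le\gamma$, $|\alpha|=L$, and $|\gamma|<2L$, then $c_{\gamma-\alpha}/c_\gamma$ is a product of $L$ factors $j/(r-1+j)$ with $j<2L$. By (A-1), it is at most $1/(\kappa\nu)$. There are at most $\nu$ choices of $\alpha$ for each $\gamma$. Comparing coefficients after removing the common factor $\prod_i(1-t_i)^r$ gives $\lambda_{2L}-\lambda-\kappa\lambda H_L\in\mathcal P_{2D}$. Adding $1-\lambda_{2L}$, we obtain

$$1-\lambda-\kappa\lambda H_L\in\mathcal P_{2D}.\tag{A-3}$$

*The sum of squares.* By Proposition 4, both $\delta W$ and $H_n-\delta W$ lie in $\mathcal P_D$. The coefficients of $H_n^2$ are at most $\nu$. Thus

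$$\kappa H_L-\frac{W^2}4=\frac{(\nu H_L-H_n^2)+(H_n-\delta W)(H_n+\delta W)}{4\delta^2}\in\mathcal P_{2D}.\tag{A-4}$$

Expanding $q^2=\lambda^2(1+W+W^2/4)$ gives the identity

$$\begin{aligned}1+W-q^2={}&(1-\lambda)(1+\lambda)W+(1-\lambda-\kappa\lambda H_L)\\&+\lambda(1-\lambda)(1+\kappa H_L)+\lambda^2\big(\kappa H_L-W^2/4\big).\end{aligned}$$

By (A-3) and (A-4), every term on the right lies in $\mathcal P_{4D}$. Also $q$ and $w_L$ lie in $\mathcal P_{2D}$. Equation (14) now gives

$$1-a_\varphi\in\mathcal P_{6D}\subset\Sigma_{3D}.$$

*The support.* The frequencies of $q$ lie in $\Diamond_{2D}$, and $\operatorname{supp}K_L\subset\Diamond_D$. Hence $\operatorname{supp}\varphi\subset\Diamond_{3D}$, with $3D=3L+O(\log L)$.

For large $L$ and $x\in A$, at most $(8L+1)^d$ translates of $\varphi$ are nonzero at $x$. Together they contribute a measure of at most $\delta(8L+1)^d\le1$. By (9),

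$$|\operatorname{supp}\varphi|\le\frac{L(L+2)\cdots(L+2d-2)}{d!}+1=\big(1+O(1/L)\big)N.$$

*The error.* Since $w_n\le1$, we have $q^2\le1+W\le1/\delta$. We also have

$$1+W-q^2\le(1-\lambda^2)(1+W),\qquad|q-1|\le1-\lambda+W/2.$$

From (14) and Proposition 4, it follows that

$$1-a_\varphi\le2(1-\lambda)+H_L.$$

On $A$, write $qZ_{K_L}-e^{i\omega\cdot x}=q(Z_{K_L}-e^{i\omega\cdot x})+(q-1)e^{i\omega\cdot x}$. Applying (10) on $A$ and on $C\setminus A$ gives, for $\omega\in[-\pi,\pi]^d$,

$$e_\varphi\le2H_L^{1/2}+(1-\lambda)+\frac{H_n}{2\sqrt\delta}.$$

Now $H_L\le\nu\tau^L$, $H_n\le\nu\tau^{L/2}$, and $\tau^{1/2}\le\min(1,\|\omega\|/2)$. Together with (A-2), these bounds yield

$$e_\varphi+(1-a_\varphi)^{1/2}\le e^{O(\log^2L)}(\|\omega\|/2)^L.$$

Apply Proposition 3 with $R=3D$ and a sufficiently small $\eta$. The resulting generator has order $L$ and the stated support properties. Lemma 1 gives the error bound. ■
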